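# INTEREST RATE THRESHOLDS FOR SENSITIVE OPTIMALITY IN DETERMINISTIC DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Miller and Veinott [18] show that, once the interest rate is small enough, the stationary policies of a finite Markovian decision process are ranked lexicographically by the Laurent coefficients of their discounted returns. Their argument does not say how small the rate must be. Consider deterministic processes with at most $S$ states and integer rewards bounded by $W$. Let $\rho_n$ be the rate below which every discount optimal stationary policy of such a process maximizes the coefficients through order $n$. The purpose of this paper is to prove that

$$\log\frac1{\rho_n}\sim\frac{nB^2}{A\log\dfrac{A^2}{A^2-B^2}},\qquad A=\log\frac Sn,\quad B=\log\frac n{\log(W+1)}. \tag{1}$$

Here $n\to\infty$, $S/n\to\infty$ and $\log(W+1)\le n$. We assume either that $n\le S^{1/2}/\log^4S$, or that $W\ge\log^5S$ and $n^2A=o(S\log W)$. For example, rewards $0,\pm1$ and $n\sim S^{1/3}$ give $\log(1/\rho_n)\sim n\log S/(6\log\frac43)$.

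We also bound the threshold $\rho_\infty$ for optimality in Blackwell's sense [7]. If $S^\epsilon\le W\le\exp(S^{1-\epsilon})$, then up to constants $\log(1/\rho_\infty)$ is $(S\log S\log W)^{1/2}$ divided by a factor between $(\log\log S)^{1/2}$ and $\log\log S$. For $W=1$ it is at least a constant times $(S\log S)^{1/2}(\log\log S)^{-3/2}$. Its exact order is not determined here.

Zwick and Paterson [23] treat $n=-1$, and bounds for $n=\infty$ appear in [14] and [19]. Gaubert, Grand-Clément and Katz [13] bound every threshold. In our ranges their results give $\log(1/\rho_n)\le(1+o(1))nA$ and $\log(1/\rho_\infty)=O((S\log S\log SW)^{1/2})$. By (1), the first bound is asymptotically exact only when $B=o(A)$. Allamigeon, Gaubert, Grand-Clément and Katz [2] refine these estimates and improve the examples of [5], leaving a gap in the deterministic case. The underlying question about polynomials was studied for fixed $n$ and $W=1$ by Borwein and Pinner [10].

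It is known that a zero of high order at 1 forces a polynomial with small integer coefficients to vanish at other roots of unity [3], [8], [9]. Our method measures this effect by an explicit distribution of mass near the roots of unity, which yields both halves of (1).

**2. Preliminaries.** In each state $s$ an action is chosen from a finite set $A_s$. The state and action determine the next state and an integer reward of modulus at most $W$. Let $F=\times_sA_s$, let $f^\infty$ be the stationary policy using $f\in F$, and let $V_\rho(f^\infty)$ be its vector of returns with discount factor $\beta=(1+\rho)^{-1}$. A policy is *$\rho$-optimal* if it maximizes the return from every state. By [18], for small $\rho>0$,

$$V_\rho(f^\infty)=(1+\rho)\sum_{n\ge-1}\rho^ny_n(f).$$

Let $F_n$ consist of those $f$ that lexicographically maximize each row of $(y_{-1}(f),\dots,y_n(f))$. These give the $n$-discount optimal policies of [22]. The set $F_\infty$ is nonempty and gives the stationary policies that are $\rho$-optimal for all small $\rho$ [18]. Define $\rho_n(S,W)$ as the largest number in $(0,1]$ such that, in every process with at most $S$ states, $f\in F_n$ whenever $f^\infty$ is $\rho$-optimal for some $0<\rho<\rho_n(S,W)$.

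Let $\mathcal P(N,W)$ be the set of integer polynomials of degree less than $N$ with coefficients in $[-W,W]$. The *order* of a nonzero polynomial is the multiplicity of its zero at 1. Let $\delta_k(N,W)$ be the least $\rho\in(0,1)$ for which $\beta$ is a zero of a nonzero member of order at most $k$, or 1 if there is none.

**LEMMA 1.** *If $S\ge2$ and $0\le n\le\infty$, then*
$$\delta_{n+2}(2S,8W)\le\rho_n(S,W)\le\delta_n(S-1,W).$$

PROOF. If a stationary policy leads to a cycle of length $i$, its return multiplied by $1-\beta^i$ is a polynomial in $\beta$ belonging to $\mathcal P(S,2W)$. A difference of two returns is therefore $R(\beta)/((1-\beta^i)(1-\beta^j))$ with $R\in\mathcal P(2S,8W)$.

Suppose $g^\infty$ is $\rho$-optimal, $g\notin F_n$, and $f\in F_\infty$. At some state the polynomial $R$ comparing $f$ with $g$ has order at most $n+2$ and is positive for small rates. It is nonpositive at the rate $\rho$, so it vanishes at a rate in $(0,\rho]$. This proves the first inequality.

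For the second, let $R\in\mathcal P(S-1,W)$ have order at most $n$. Offer a single choice between two routes to an absorbing state with zero reward. One is direct and pays nothing. The other is a chain that pays the coefficients of $R$ in succession. Both policies are $\rho$-optimal when $R(\beta)=0$, but only one is in $F_n$. ∎

The letters $c,C$ denote positive absolute constants that may change from line to line. For $0\le b<a$ put

$$\Theta(a,b)=\left(\int_{-1}^1\frac{|x|\,dx}{a-bx}\right)^{-1}=\frac{b^2}{a\log(a^2/(a^2-b^2))},$$

which equals $a$ when $b=0$. Suppose $a\to\infty$ and $a-b\ge1$. Then $(1-o(1))a/\log a\le\Theta\le a$, and $\Theta\sim a/\log a$ if $a-b\le\log^3a$. Moreover $\Theta$ is *stable*: changing $a$ and $b$ by $O(\log a)$, while keeping $b\ge0$ and $a-b\ge1$, changes it by a factor $1+o(1)$. This follows from the integral if $a-b\ge\log^2a$, and from the preceding asymptotic formula otherwise.

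For a nonzero integer polynomial $Q$ with leading coefficient $q_0$ and zeros $\alpha$, let

$$m(Q)=\log|q_0|+\sum_\alpha\log^+|\alpha|.$$

This is the mean of $\log|Q|$ on the unit circle. It is nonnegative and additive, and $\sum_\alpha|\log|\alpha||\le2m(Q)$ if $Q(0)\ne0$.

Write $\phi$ for Euler's function, $\Lambda$ for von Mangoldt's function, $\Phi_d$ for the $d$th cyclotomic polynomial, and $p$ for a prime. Put

$$\nu_d=\sum_{p\mid d}\frac{\log p}{p-1},\qquad\omega_d=1+\nu_d+\frac d{\phi(d)}.$$

Then $\omega_d\le Ce^{\nu_d}$, and Mertens' estimates give $\omega_d\le C\log(2+\log d)$. We need the classical formulas (see [4] for the first)

$$\log|\mathrm{Res}(\Phi_d,\Phi_{dq})|=\phi(d)\Lambda(q)\quad(q>1),\qquad\log|\mathrm{disc}\,\Phi_d|=\phi(d)(\log d-\nu_d). \tag{2}$$

The resultant of two cyclotomic polynomials is $\pm1$ if neither index divides the other.

Fix $K=e^b\ge1$ and $a=b+\kappa$ with $\kappa\ge1$. For vectors indexed by the positive integers $d\le K$ define

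$$(Tv)_d=\sum_{q\mid d}\Lambda(q)v_{d/q}+\sum_{q\le K/d}\Lambda(q)\frac{\phi(d)}{\phi(dq)}v_{dq}-\nu_dv_d.$$

Chains with such weights are used for another purpose in [1]. The next lemma approximately inverts $a-T$. Its formula was suggested by analogy with the shuffle that transposes a fixed card with a random one [12].

**LEMMA 2.** *There are an absolute constant $C_0$ and a positive vector $\gamma$ such that*

(a) $\gamma_1=1/\Theta(a,b)$;

(b) $-C_0\gamma_d\le a\gamma_d-(T\gamma)_d-1_{d=1}\le C_0\omega_d\gamma_d$;

(c) $\omega_d\gamma_d\le C\gamma_1$;

(d) $\sum_d\gamma_d/\phi(d)\le C/\kappa$.

PROOF. For $t\ge0$ let

$$u_d(t)=\prod_{p\mid d}(1-p^{-t}),\qquad v_d(t)=(d/K)^tu_d(t),$$
$$\xi(t)=\int_0^1xe^{-(a-bx)t}dx,\qquad\eta(t)=\int_0^1(1-x)e^{-(a-bx)t}dx,$$

and put $\gamma=\int_0^\infty(\xi u+\eta v)\,dt$. Integrating first in $t$ gives (a).

Integration by parts gives $(\xi-\eta)/t=b\int_0^1x(1-x)e^{-(a-bx)t}dx$. Hence

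$$\xi'=-\kappa\xi-\frac{\xi-\eta}t,\qquad\eta'=-a\eta+\frac{\xi-\eta}t,\qquad\eta\le\xi\le\frac{2e^{-\kappa t}}{1+bt}. \tag{3}$$

Fix $d$ and let $y=\log(K/d)$. Summing over the powers of each prime shows that the first sum in $T$ equals $u_d\log d+u_d'$ for the vector $u$, and $v_d'+yv_d$ for the vector $v$.

In the remaining terms, omitting proper prime powers and replacing $p-1$ by $p$ makes an error $O(u_d)$. A prime $p\le e^y$ not dividing $d$ then contributes $(\log p)/p$ times $u_d(1-p^{-t})$, or times $v_d(p^t-1)$, respectively. Use these expressions for all $p\le e^y$ and ignore the larger primes. This overstates the contribution of each $p\mid d$ by an amount between $0$ and $u_d(\log p)/p$.

Both expressions are monotone in $p$ and lie in $[0,u_d]$. By Mertens' theorem we may therefore replace summation against $(\log p)/p$ by integration in $\log p$ over $[0,y]$, with error $O(u_d)$. This gives

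$$Tu=bu+u'-\frac{u-v}t+\text{error},\qquad Tv=v'+\frac{u-v}t+\text{error},$$

with each error between $-(C+\nu_d)u_d$ and $Cu_d$. By (3), apart from these errors, $(T-a)(\xi u+\eta v)$ is the derivative of $\xi u+\eta v$. The latter vector equals $1_{d=1}$ at $t=0$ and vanishes at infinity. Since $\int(\xi+\eta)u\le2\gamma$, part (b) follows.

For $t\le\frac12$ we have $p^{-t}\ge(\log p)/(p-1)$, so $u_d\le e^{-\nu_d}$. Thus (3) gives

$$\omega_d\gamma_d\le C\gamma_1+Ce^{-\kappa/2}\frac{\log(2+b)}{1+b}.$$

The last term is $O(\gamma_1)$. For $\kappa\ge a^{1/2}$ or bounded $a$ this follows from $\gamma_1\ge1/a$, and otherwise from $\gamma_1\ge a^{-1}\log(a/2\kappa)$. This proves (c).

Finally, an Euler product and Mertens' estimates give

$$\sum_{d\le K}\frac{u_d(t)}{\phi(d)}\le C\exp\sum_{p\le K}\frac{1-p^{-t}}p\le C(1+bt).$$

Together with (3) this proves (d). ∎

Let $X\ge20K$. For a primitive $d$th root of unity $\zeta$ with $d\le K$, put $r_\zeta=1/(dX)$. Let $\tau_\zeta$ be the distribution of $\zeta e^w$ when $w$ is uniform in the disc $|w|\le r_\zeta$. Distinct roots of unity of orders $d,d'$ differ in argument by at least $2\pi/(dd')$. So the supports are disjoint, and each contains no other root of unity of order at most $3K$. Define

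$$\tau=\sum_\zeta\frac{\gamma_d}{\phi(d)}\tau_\zeta.$$

For a measure $\mu$ write $|\mu|$ for its mass and $\mu(Q)=\int\log|Q|\,d\mu$. Put

$$E(\mu,\mu')=\iint\big(\log^+|z|+\log^+|z'|-\log|z-z'|\big)\,d\mu(z)\,d\mu'(z'),$$

and $E(\mu)=E(\mu,\mu)$. This form is positive semidefinite, since $E(\mu)$ is the logarithmic energy of $\mu$ minus the uniform measure of the same mass on the unit circle.

If $Q(\zeta)\ne0$, Jensen's formula gives

$$\tau_\zeta(Q)=\log|Q(\zeta)|+\sum\chi(|w|/r_\zeta),\qquad\chi(x)=\log\frac1x-\frac{1-x^2}2\ge0. \tag{4}$$

The sum is over the zeros $\zeta e^w$ of $Q$ with $|w|<r_\zeta$.

**LEMMA 3.** (a) $|\tau|\le CK\gamma_1$ *and* $\int\log^+|z|\,d\tau\le C/(\kappa X)$.

(b) *If $d\le K$, then $\tau(\Phi_d)=(T\gamma)_d-(\log X+\frac12)\gamma_d$. If $K<d\le3K$, then $\tau(\Phi_d)=\sum\Lambda(q)\gamma_{d/q}$, summed over $q\mid d$ with $d/q\le K$.*

(c) *If an integer polynomial $Q$ is prime to every $\Phi_d$ with $d\le K$ and vanishes at $(1+\rho)^{-1}$, where $\rho>0$, then $\tau(Q)\ge\gamma_1(\log(1/\rho)-\log X-1)$.*

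(d) *If $\log X\le a+C_0$, then $E(\tau)\le\gamma_1(1+C/\kappa)$.*

PROOF. Part (a) follows from (c) and (d) of Lemma 2. Part (b) follows from (2), (4), and $\tau_\zeta(x-\zeta)=\log r_\zeta-\frac12$.

For (c), the product of $Q(\zeta)$ over the primitive $d$th roots is a nonzero integer. Use this in (4), retaining only the given zero in the term $\zeta=1$.

For (d), the mean of $\log|z-z'|$ under $\tau_\zeta\times\tau_{\zeta'}$ is $\log|\zeta-\zeta'|$ if $\zeta\ne\zeta'$, and $\log r_\zeta-\frac14$ otherwise. Hence

$$E(\tau)=\sum_d\frac{\gamma_d}{\phi(d)}\big((\log X+\tfrac14)\gamma_d-(T\gamma)_d\big)+2|\tau|\int\log^+|z|\,d\tau.$$

Now apply (a) and Lemma 2. ∎

**3. Finding rates that are small enough.** From now on $h=\log(W+1)$. Given $N$ and $k$, put $A=\log(N/k)$ and $B=\log^+(k/h)$.

**THEOREM 1.** *Suppose $k\to\infty$, $N/k\to\infty$, $h=O(k)$, and $k^2=o(Nh)$. Then, uniformly for $0\le j\le k$,*

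$$\log(1/\delta_j(N,W))\le(j+o(k))\,\Theta(A,B).$$

PROOF. Put $h'=\log NW$, $K=\max(1,k/h')$, $X=N/k$, and $a=A+C_1\log A$. Then $X/K\to\infty$ and $\kappa\to\infty$. If $C_1$ is large enough, Lemmas 2(b) and 3(b) give $\tau(\Phi_d)\ge-1_{d=1}$ for $d\le K$.

Let $R\in\mathcal P(N,W)$ have order at most $j$ and vanish at $(1+\rho)^{-1}$. Separate its factors $\Phi_d$ with $d\le K$, and apply Lemma 3(c) to what remains. Since $\log|R(z)|\le h'+N\log^+|z|$,

$$\gamma_1(\log(1/\rho)-A-1)-j\le\tau(R)\le CK\gamma_1h'+Ck/\kappa.$$

As $Kh'=O(k+A)$, we obtain

$$\log(1/\rho)\le(j+o(k))\Theta(a,b)+O(k+A).$$

If $h\ge\log N$ then $h'\le2h$. Otherwise $k^2\le N\log N$ and $A\ge\frac13\log N$. In either case $b=B+O(\log A)$, so $\Theta(a,b)\sim\Theta(A,B)$ by stability.

It remains to see that $k+A=o(k\Theta)$. If $k\ge A$ this holds because $\Theta\to\infty$. If $k<A$ it holds because $\Theta\sim A$ and $k\to\infty$. ∎

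The next theorem places no restriction on the order. The comparable estimate in [13] rests on the bounds of Mignotte and Waldschmidt [17] and Dubickas [11], and lacks the denominator $\log L$.

**THEOREM 2.** *If $L=\log(N/\log NW)$ is sufficiently large, then*

$$\log(1/\delta_\infty(N,W))\le C\left(\frac{NL\log NW}{\log L}\right)^{1/2}.$$

PROOF. Put $h'=\log NW$, $K=(N/h')^{1/2}$, $X=KL$, and $a=\log X$. Then $\Theta(a,b)\sim L/(2\log L)$.

Let $Q$ be an irreducible integer factor of a nonzero member of $\mathcal P(N,W)$, with $Q((1+\rho)^{-1})=0$. Its degree $D$ is less than $N$, and $m(Q)\le h'$. Let $\mu$ spread unit mass uniformly on the circle of radius $1/N$ about each zero of $Q$. Then

$$\int\log^+|z|\,d\mu\le m(Q)-\log|q_0|+1.$$

Averaging over circles cannot decrease $\log|z-z'|$. Since the discriminant of $Q$ is a nonzero integer, it follows that

$$E(\mu)\le D\log N+2D(m(Q)+1)\le CNh',$$
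$$\tau(Q)\le-E(\mu,\tau)+|\tau|(h'+1)+N\int\log^+|z|\,d\tau.$$

Apply the Cauchy–Schwarz inequality to $E$ and use Lemma 3. With $\Theta=\Theta(a,b)$ this gives

$$\log(1/\rho)\le a+1+C(Nh'\Theta)^{1/2}+CKh'+C\Theta N/X.$$

The square root dominates the other terms. ∎

**4. Finding rates that are not small enough.** Let $J(N,W,k)$ be the number of residues modulo $(1-x)^k$ of polynomials of degree less than $N$ with coefficients in $\{0,\dots,W\}$. We first show that many residues force a zero close to 1.

**LEMMA 4.** $J(N,W,k)\le\prod_{j<k}5/\delta_j(3N,W)$.

PROOF. Expand in powers of $1-x$. Suppose that $R_0,\dots,R_l$, with $l\ge1$, are polynomials of the stated kind that agree below the power $j$ and have strictly increasing coefficients at that power. The polynomial

$$R_i(x^3)-R_{i-1}(x^3)-x(1-x)\big(R_l(x^3)-R_0(x^3)\big)$$

belongs to $\mathcal P(3N,W)$, has order $j$, and is positive just to the left of 1. It is thus positive on $((1+\delta)^{-1},1)$, where $\delta=\delta_j(3N,W)$.

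Summing over $i$ shows that $1-lx(1-x)$ has no zero in this interval. Hence $l\le(1+\delta)^2/\delta\le4/\delta$. So the $j$th coefficient takes at most $5/\delta$ values when the earlier ones are given. ∎

To bound $J$ from below we estimate determinants of lattices of polynomials. Let $D_r(G)$ be the Gram determinant of the coefficient vectors of $G,xG,\dots,x^{r-1}G$. The next proof uses a change of variables of the kind found in Johansson [16]. Densities on the unit circle are relative to normalized arc length.

**LEMMA 5.** *If $G\ne0$ is an integer polynomial and $\sigma$ is a measure on the unit circle with density at most $\theta r$, where $\theta\le\frac12$, then*

$$\log D_r(G)\ge2r\,m(G)-2\sigma(G)-E(\sigma)-\theta|\sigma|.$$

PROOF. By Heine's formula, $D_r(G)$ is the expectation of $\prod_i|G(z_i)|^2$ when $z_1,\dots,z_r$ have joint density $\prod_{i\ne j}|z_i-z_j|/r!$ on the circle. This process has one-point intensity $r$ and two-point intensity $r^2-|\sum_{j<r}(z/z')^j|^2$.

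Let $r\psi$ be the density of $\sigma$ minus $|\sigma|$. Let $\varphi$ be an orientation-preserving homeomorphism of the circle carrying the uniform distribution to the one with density $1-\psi$. Put

$$H(z,z')=\log\frac{|\varphi(z)-\varphi(z')|}{|z-z'|}.$$

Substitute $\varphi(z_i)$ for $z_i$ in Heine's integral and apply Jensen's inequality. This gives

$$\log D_r(G)\ge2r\int(1-\psi)\log|G|-r\int(1-\psi)\log(1-\psi)+\iint H\Big(r^2-\Big|\sum_{j<r}(z/z')^j\Big|^2\Big).$$

The first term is at least $2r\,m(G)-2\sigma(G)$. The second is at least $-r\int\psi^2\ge-\theta|\sigma|$. Also $r^2\iint H=-E(\sigma)$.

Finally, the image under $\varphi$ of a uniformly rotated arc of length $t$ has mean length $t$. Since $\log\sin(t/2)$ is concave, the mean of $H$ with $z/z'$ fixed is nonpositive. The remaining term is therefore nonnegative. ∎

In the next three lemmas $\epsilon>0$ is fixed and smaller than a suitable absolute constant. We assume that $A$ is sufficiently large in terms of $\epsilon$, and that

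$$W\ge\log^5N,\qquad h\le kA,\qquad k^2A\le\epsilon^4Nh. \tag{5}$$

For a suitable absolute constant $C_2$, put

$$\Delta=\Big(\frac12-\frac{C_2}{\log(1/\epsilon)}\Big)k^2\,\Theta(A,B).$$

**LEMMA 6.** *If $G\ne0$ is an integer polynomial of order at least $k$ and $N/4\le r\le N$, then $\frac12\log D_r(G)+\frac h4\deg G\ge\Delta$.*

PROOF. We may suppose $G(0)\ne0$. Construct $\tau$ with

$$K=\frac{kA}{\epsilon h},\qquad X=\frac{\epsilon^2N}k,\qquad a=\log X-C_0.$$

Then $1\le K\le\epsilon X$ and $\kappa\ge\log(1/\epsilon)-C_0$. Write $\Theta=\Theta(a,b)$, which is asymptotic to $\Theta(A,B)$ by stability. Put $\mu=k\Theta\tau$. By Lemma 2(c), the mass of $\mu$ about a primitive $d$th root of unity is at most $Ck/d$.

*Step 1.* We show that

$$\mu(G)\le-k^2\Theta+C\epsilon\big(h\deg G+N\,m(G)\big). \tag{6}$$

For $d\le K$, Lemmas 2(b) and 3(b) give $\mu(\Phi_d)\le-k\Theta\,1_{d=1}$. For $K<d\le3K$ and a prime power $q\mid d$ with $d/q\le K$, Lemma 2(c) gives $\gamma_{d/q}\le C\gamma_1\phi(d)/d$. So for these $d$,

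$$\mu(\Phi_d)\le Ck\phi(d)A/K=C\epsilon h\,\phi(d).$$

Let $Q$ be what remains of $G$ after all these factors are removed. Choose an integer $l\in[2K,3K]$ and consider, as in [11] and [17], a Vandermonde determinant

$$Z(x)=\prod_{0\le i<j<l}(x^j-x^i).$$

It is prime to $Q$ and has degree at most $l^3/3$. At a primitive $d$th root $\zeta$ with $d\le K$, it has a zero of multiplicity $l_\zeta\ge\frac l2(\frac ld-1)\ge l^2/(4d)$. By Hadamard's inequality and the maximum principle,

$$\log|Z(\alpha)|\le\tfrac l2\log l+\tfrac{l^3}3\log^+|\alpha|.$$

If $\alpha=\zeta e^w$ with $|w|<r_\zeta$, apply Schwarz's lemma in $|w|\le er_\zeta$. Since $el^3r_\zeta/3\le l_\zeta$, it gives the better bound

$$\log|Z(\alpha)|\le\tfrac l2\log l-l_\zeta\log(r_\zeta/|w|).$$

The nonzero integer $\mathrm{Res}(Z,Q)$ is divisible by $\prod_\zeta Q(\zeta)^{l_\zeta}$. Summing these bounds over the zeros of $Q$ and using (4), we find

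$$\sum_\zeta l_\zeta\tau_\zeta(Q)\le\tfrac l2\log l\cdot\deg Q+\tfrac{l^3}3m(Q).$$

The terms belonging to each $d$ have a nonnegative sum, and $k/d\le4kl_\zeta/l^2$. Hence

$$\mu(Q)\le Ck\big((A/K)\deg Q+K\,m(Q)\big).$$

Since $kA/K=\epsilon h$ and $kK\le\epsilon N$, this proves (6).

*Step 2.* We move $\mu$ to the unit circle. Let $z^*$ be whichever of $z,1/\bar z$ lies in the closed unit disc. Let $P_z$ be harmonic measure at $z^*$, and put $\sigma=\int P_z\,d\mu(z)$. Define

$$\Gamma(z,\alpha)=\tfrac12\log\Big(1+\frac{(1-|z^*|^2)(1-|\alpha^*|^2)}{|z^*-\alpha^*|^2}\Big)$$

if $z$ and $\alpha$ are on the same side of the circle, and $\Gamma=0$ otherwise. Poisson's formula gives

$$P_z(x-\alpha)=\log^+|\alpha|+\log|1-\overline{z^*}\alpha^*|=\log|z-\alpha|-\log^+|z|+\Gamma(z,\alpha).$$

Consequently

$$E(\sigma)\le E(\mu),\qquad\sigma(G)\le\mu(G)+\sum_{G(\alpha)=0}\int\Gamma(z,\alpha)\,d\mu(z). \tag{7}$$

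We claim that, with $y=1-|\alpha^*|$,

$$\int\Gamma(z,\alpha)\,d\mu(z)\le CkXy=C\epsilon^2Ny. \tag{8}$$

On the support of $\tau_\zeta$ we have both $\Gamma\le2y/|z^*-\alpha^*|$ and $\Gamma\le2yr_\zeta/|z^*-\alpha^*|^2$. Among the roots of unity of order at most $K$, let $\zeta_0$, of order $d_0$, be nearest to $\alpha^*$. By the first bound its contribution is at most $C(k/d_0)y/r_{\zeta_0}=CkXy$.

Any other $\zeta$, of order $d$, is at angular distance $2\pi j/(dd_0)$ from $\zeta_0$ for a positive integer $j$. On the support of $\tau_\zeta$,

$$|z^*-\alpha^*|\ge|\zeta-\zeta_0|/4\ge j/(dd_0).$$

By the second bound it contributes at most $Ckyd_0^2/(Xj^2)$. The integer $j$ and the direction from $\zeta_0$ determine $d$ modulo $d_0$, so at most $4K/d_0$ roots have a given $j$. Summing over $j$ proves (8).

Divide (8) by $y$ and let $\alpha$ approach the circle radially from each side. Fatou's lemma shows that $\sigma$ has density at most $C\epsilon^2N$. Also $\sum_\alpha(1-|\alpha^*|)\le2m(G)$, so by (7) and (8) the estimate (6) holds with $\sigma$ in place of $\mu$.

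*Step 3.* Apply Lemma 5 with $\theta=C\epsilon^2$. Lemma 3(d) and (7) give $E(\sigma)\le k^2\Theta(1+C/\kappa)$. Since $h\ge\log A$,

$$\theta|\sigma|\le C\epsilon^2kK=C\epsilon k^2A/h\le C\epsilon k^2\Theta.$$

Therefore

$$\tfrac12\log D_r(G)\ge(r-C\epsilon N)m(G)-C\epsilon h\deg G+\big(\tfrac12-C/\kappa-C\epsilon\big)k^2\Theta,$$

which proves the lemma. ∎

Let $\mathcal L_j$ be the lattice of integer polynomials of degree less than $j$ that are divisible by $(1-x)^k$. We pass to arbitrary sublattices by means of the submodularity of the logarithm of the determinant, as in the theory of canonical filtrations [15].

**LEMMA 7.** *Every sublattice $\mathcal M$ of $\mathcal L_N$ satisfies $\log\det\mathcal M+\frac h4(N-\mathrm{rank}\,\mathcal M)\ge\Delta$.*

PROOF. Put $U(\mathcal M)=\log\det\mathcal M-\frac h4\mathrm{rank}\,\mathcal M$. Then

$$U(\mathcal M+\mathcal M')+U(\mathcal M\cap\mathcal M')\le U(\mathcal M)+U(\mathcal M').$$

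So $U$ has a largest minimizer among the sublattices of any lattice, and this minimizer grows with the lattice. Call it $\mathcal M_j$ for $\mathcal L_j$. Multiplication by $x$ is an isometry, whence

$$\mathcal M_j+x\mathcal M_j\subset\mathcal M_{j+1}. \tag{9}$$

Put $\Delta_j=U(\mathcal M_j)+hj/4$. Intersecting $\mathcal M_{j+1}$ with $\mathcal L_j$ lowers the rank by at most one. It does not increase the determinant, because leading coefficients are integers. Thus $\Delta_j\le\Delta_{j+1}$.

Suppose $\Delta_N<\Delta$. Determinants here are at least 1, so (5) gives

$$j-\mathrm{rank}\,\mathcal M_j\le4k^2A/h<N/8\qquad(j\le N).$$

By (9) the left side is nonincreasing for $j\ge N/2$. It is therefore the same for $j$ and $j+1$ at some $j\in[N/2,N)$. For this $j$, the rational span $\mathcal V$ of $\mathcal M_j$ satisfies $\dim(\mathcal V+x\mathcal V)=\dim\mathcal V+1$. Hence $xR\in\mathcal V$ whenever $R\in\mathcal V$ is not of maximal degree.

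Let $G$ be a primitive integer polynomial of least degree in $\mathcal V$, and let $r=\dim\mathcal V\ge N/4$. Then $G,\dots,x^{r-1}G$ is a basis of $\mathcal V$, and $\deg G\le j-r$. By Gauss's lemma $\mathcal M_j$ lies in the lattice these polynomials generate. Lemma 6 now gives $\Delta_j\ge\Delta$, a contradiction. ∎

For a lattice $\mathcal L$ put $\vartheta_s(\mathcal L)=\sum_{v\in\mathcal L}\exp(-\pi\|v\|^2/s^2)$. We need the reverse Minkowski theorem of Regev and Stephens-Davidowitz [20]: *if $\mathcal L$ has rank at most $N$ and all its sublattices have determinant at least 1, then $\vartheta_{1/t}(\mathcal L)\le\frac32$ for $t=10(\log N+2)$.*

We also use the following standard consequences of Poisson summation [6], [20]. A translate of $\mathcal L$ has Gaussian sum at most $\vartheta_s(\mathcal L)$. If $\mathcal L$ has rank $r$ and dual $\mathcal L^*$, then $\vartheta_s(\mathcal L)=s^r\vartheta_{1/s}(\mathcal L^*)/\det\mathcal L$. In particular $\vartheta_{\lambda s}(\mathcal L)\le\lambda^r\vartheta_s(\mathcal L)$ for $\lambda\ge1$.

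**LEMMA 8.** $\log J(N,W,k)\ge\Delta-2$.

PROOF. Let $t=10(\log N+2)$ and $s=te^{h/2}$. By (5), $t\le e^{h/4}$. Choose $\mathcal M\subset\mathcal L_N$ to minimize $\log\det\mathcal M-\frac h2\mathrm{rank}\,\mathcal M$, and let $r$ be its rank. Let $\mathcal Q$ be the projection of $\mathcal L_N$ orthogonally to $\mathcal M$.

Comparing $\mathcal M$ with larger and with smaller sublattices shows that $e^{-h/2}\mathcal Q$ and $e^{h/2}\mathcal M^*$ satisfy the hypothesis of the reverse Minkowski theorem. Therefore, by Lemma 7,

$$\vartheta_s(\mathcal L_N)\le\vartheta_s(\mathcal M)\vartheta_s(\mathcal Q)\le\frac94\cdot\frac{s^r\,t^{2(N-r)}}{\det\mathcal M}\le\frac94s^Ne^{-\Delta}.$$

Choose $N$ integer coefficients independently, giving the value $i$ probability proportional to $\exp(-\pi i^2/s^2)$. Since $\vartheta_s(\mathbb Z^N)\ge s^N$, each residue modulo $(1-x)^k$ has probability at most $\frac94e^{-\Delta}$.

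A coefficient exceeds $us$ in modulus with probability at most $2e^{-\pi u^2}$. So with probability at least $\frac12$, all coefficients have modulus at most $s(\log4N)^{1/2}\le W/2$. Such polynomials thus have at least $\frac29e^\Delta$ residues. Adding a fixed polynomial brings their coefficients into $\{0,\dots,W\}$. ∎

The next lemma allows us to dispense with the assumption $W\ge\log^5N$.

**LEMMA 9.** *For positive integers $N,W,l,i$,*

(a) $\log J(N,W,k)\le(1+W/l)\log J(lN,1,k)$;

(b) $\log J(N,2^i-1,k)\le i\log J(N,1,k)$.

PROOF. Let $\mathcal J_j$ be the set of residues counted by $J(jN,1,k)$, with $\mathcal J_0=\{0\}$. Then $\mathcal J_{j+1}=\mathcal J_j+x^{jN}\mathcal J_1$, and $|\mathcal J_{j+1}|\le|\mathcal J_l|^{1/l}|\mathcal J_j|$ for some $j<l$.

Plünnecke's inequality [21] states that if $|\mathcal A+\mathcal B|\le\lambda|\mathcal A|$ in an abelian group, then the sum of $W$ copies of $\mathcal B$ has at most $\lambda^W|\mathcal A|$ elements. Since $x$ is invertible modulo $(1-x)^k$, this proves (a). For (b), write the coefficients in binary. ∎

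**THEOREM 3.** *Let $n\to\infty$ and $S/n\to\infty$, with $W\ge1$ and $\log(W+1)\le n$. Suppose that either*

(a) $W\ge\log^5S$ *and* $n^2\log(S/n)=o(S\log W)$, *or*

(b) $n\le S^{1/2}/\log^4S$.

*Then*

$$\log\frac1{\rho_n(S,W)}\sim n\,\Theta\Big(\log\frac Sn,\ \log\frac n{\log(W+1)}\Big).$$

PROOF. Denote the last factor by $\Theta$. Lemma 1, Theorem 1 and stability give $\log(1/\rho_n)\le(1+o(1))n\Theta$.

For the reverse inequality put $N=\lfloor(S-1)/3\rfloor$. We first show that

$$\log J(N,W,n)\ge(\tfrac12-o(1))n^2\Theta. \tag{10}$$

In case (a), condition (5) eventually holds with $k=n$ for every fixed $\epsilon$, so Lemma 8 gives (10).

In case (b) we may suppose $W<\log^5S$, since otherwise (a) applies. Put $W'=\lceil\log^5S\rceil$, $l=\lceil\log^6S\rceil$, and $N'=\lfloor N/l\rfloor$. Then (5) eventually holds for $(N',W',n)$ and every fixed $\epsilon$. The arguments of $\Theta$ have changed by $O(\log\log S)$, and $\log(S/n)\ge\frac12\log S$. Since $W'/l\to0$, stability and Lemmas 8 and 9(a) give (10).

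Put $x_j=\log(1/\delta_j(3N,W))$, which is nondecreasing in $j$. By Lemma 4 and (10),

$$\sum_{j<n}x_j\ge(\tfrac12-o(1))n^2\Theta.$$

Fix $0<\lambda<1$. Bound the terms with $j\le(1-\lambda)n$ by Theorem 1, and the other terms by $x_n$. This gives

$$\lambda n\,x_n\ge(\lambda-\lambda^2/2-o(1))n^2\Theta.$$

Since $\lambda$ is arbitrary, $x_n\ge(1-o(1))n\Theta$. By Lemma 1, $\log(1/\rho_n)\ge x_n$. ∎

**THEOREM 4.** *Suppose $W\ge1$ and $L=\log(S/\log SW)$ is sufficiently large. Then*

$$c\,\frac{(S\log S)^{1/2}}{(\log\log S)^{3/2}}\le\log\frac1{\rho_\infty(S,W)}\le C\left(\frac{SL\log SW}{\log L}\right)^{1/2}.$$

*If also $W\ge\log^5S$, then*

$$\log\frac1{\rho_\infty(S,W)}\ge c\,\frac{(SL\log W)^{1/2}}{\log L}.$$

PROOF. The upper bound follows from Lemma 1 and Theorem 2. With $N=\lfloor(S-1)/3\rfloor$, Lemmas 1 and 4 give, for every $k\ge1$,

$$\log(1/\rho_\infty(S,W))\ge k^{-1}\log J(N,W,k)-2. \tag{11}$$

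Suppose $W\ge\log^5S$. Fix an admissible $\epsilon$ with $C_2/\log(1/\epsilon)\le\frac14$, and take $k=\lfloor\epsilon^2(Nh/L)^{1/2}\rfloor$. Then $A\sim L/2$, condition (5) holds, and $A-B=O(\log L)$. Lemma 8 gives $\log J(N,W,k)\ge ck^2L/\log L$, and (11) proves the last assertion.

For the remaining bound choose $W'=2^i-1$ between $\log^5S$ and $3\log^5S$, so that $i$ is of order $\log\log S$. The estimate just proved for $J(N,W',k)$ holds with $k$ of order $(S\log\log S/\log S)^{1/2}$. By Lemma 9(b),

$$\log J(N,1,k)\ge ck^2\log S/(\log\log S)^2.$$

Since $J(N,W,k)\ge J(N,1,k)$, the result follows from (11). ∎

REMARK. Let $S^\epsilon\le W\le\exp(S^{1-\epsilon})$ with $\epsilon$ fixed. Theorem 3 covers $\log(W+1)\le n=o(n_0)$, where $n_0=(S\log W/\log S)^{1/2}$. Since $\rho_n\ge\rho_\infty$, Theorem 4 shows that (1) fails when $n$ is a large multiple of $n_0(\log\log S)^{1/2}$. The upper end of the range in Theorem 3(a) is thus within a factor of order $(\log\log S)^{1/2}$ of the best possible.

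The same factor separates the two bounds on $\log(1/\rho_\infty)$ for these $W$. For bounded $W$ the bounds differ by a factor of order $(\log S)^{1/2}\log\log S$. We have not closed either gap, and the upper bounds proved here do not apply to processes with random transitions.

## REFERENCES

[1] ALEXEEV, B., BARRETO, K., LI, Y., LICHTMAN, J. D., PRICE, L., SHAH, J. I., TANG, Q. and TAO, T. (2026). Primitive sets and von Mangoldt chains: Erdős Problem #1196 and beyond. arXiv:2605.00301.

[2] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

[3] AMOROSO, F. (1995). Polynomials with prescribed vanishing at roots of unity. *Boll. Un. Mat. Ital. B* (7) **9** 1021–1042.

[4] APOSTOL, T. M. (1970). Resultants of cyclotomic polynomials. *Proc. Amer. Math. Soc.* **24** 457–462.

[5] ASADI, A., CHATTERJEE, K., SAONA, R. and SVOBODA, J. (2024). Deterministic sub-exponential algorithm for discounted-sum games with unary weights. *Proc. 39th Symp. Logic in Computer Science*.

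[6] BANASZCZYK, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* **296** 625–635.

[7] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[8] BOMBIERI, E. and VAALER, J. D. (1987). Polynomials with low height and prescribed vanishing. *Analytic Number Theory and Diophantine Problems* 53–73. Birkhäuser, Boston.

[9] BORWEIN, P. and MOSSINGHOFF, M. J. (2000). Polynomials with height 1 and prescribed vanishing at 1. *Experiment. Math.* **9** 425–433.

[10] BORWEIN, P. and PINNER, C. (1997). Polynomials with {0, +1, −1} coefficients and a root close to a given point. *Canad. J. Math.* **49** 887–915.

[11] DUBICKAS, A. (1995). On algebraic numbers of small measure. *Lithuanian Math. J.* **35** 333–342.

[12] FLATTO, L., ODLYZKO, A. M. and WALES, D. B. (1985). Random shuffles and group representations. *Ann. Probab.* **13** 154–178.

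[13] GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

[14] GRAND-CLÉMENT, J. and PETRIK, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.

[15] GRAYSON, D. R. (1984). Reduction theory using semistability. *Comment. Math. Helv.* **59** 600–634.

[16] JOHANSSON, K. (1988). On Szegő's asymptotic formula for Toeplitz determinants and generalizations. *Bull. Sci. Math.* **112** 257–304.

[17] MIGNOTTE, M. and WALDSCHMIDT, M. (1994). On algebraic numbers of small height: linear forms in one logarithm. *J. Number Theory* **47** 43–62.

[18] MILLER, B. L. and VEINOTT, JR., A. F. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[19] MUKHERJEE, D. and KALYANAKRISHNAN, S. (2025). Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. *Proc. 35th Internat. Conf. Automated Planning and Scheduling*.

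[20] REGEV, O. and STEPHENS-DAVIDOWITZ, N. (2024). A reverse Minkowski theorem. *Ann. of Math.* **199** 1–49.

[21] TAO, T. and VU, V. (2006). *Additive Combinatorics*. Cambridge Univ. Press.

[22] VEINOTT, JR., A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40** 1635–1660.

[23] ZWICK, U. and PATERSON, M. (1996). The complexity of mean payoff games on graphs. *Theoret. Comput. Sci.* **158** 343–359.
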